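\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fN}{f_{\text{Nyq}}}
\newcommand{\MR}{\mathcal{M}_{\R}}
\newcommand{\MC}{\mathcal{M}_{\C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\begin{document}

\title{Three Channels per Band: The Minimal Array for Compressed Carrier and DOA Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiband signal with unknown carriers and a known direction of arrival (DOA) can be recovered from samples taken at twice its Landau rate. We determine the corresponding rate when the DOAs are unknown as well. The setting is that of the CaSCADE system, a planar array of identical narrowband sub-Nyquist front-ends, but the geometry is free and the transmissions may be coherent. The answer is three times the Landau rate. In particular, exactly $6M$ sensors are needed to recover every set of $M$ real transmissions. No geometry succeeds with fewer, and almost every geometry succeeds with $6M$ once its aperture is small enough. For $M$ complex transmissions, every array needs at least $3M$ sensors, and $3M$ channels suffice if each combines two sensors with real weights. We then remove the restriction on the aperture. Almost every array with $8M$ sensors in the real case, or $4M$ in the complex case, recovers all signals at all apertures, and neither number can be reduced. The complex results apply equally to classical azimuth and elevation estimation with planar arrays.
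\end{abstract}

\section{Introduction}
Spectrum sensing and direction of arrival (DOA) estimation are two basic tasks of a passive receiver. A Cognitive Radio benefits from performing them together, since a band that is occupied in one direction may be free in another. The monitored spectrum is wide, and the cost of the receiver is governed by its number of channels and their sampling rate.

For spectrum sensing alone, this cost is understood. Blind recovery of a multiband signal requires twice the Landau rate \cite{ME09}, and the modulated wideband converter (MWC) is a practical sampler for such signals \cite{ME10}. Stein, Yair, Cohen and Eldar \cite{cascade} placed the same MWC channel behind each sensor of an array. They showed that a uniform linear array (ULA) of $2M$ sensors recovers any $M$ complex transmissions with a common known DOA. For unknown DOAs, their CaSCADE system uses an L-shaped array of $2M+1$ sensors. That guarantee requires uncorrelated transmissions with distinct electronic angles, and their compressed sensing analysis takes the absence of array ambiguities as a hypothesis. This leaves open how many sensors an unconditional guarantee requires.

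The question is an old one in array processing. Unique localization depends on the linear independence of steering vectors \cite{GC81,WZ89}, which is immediate for a ULA and difficult to verify in the plane \cite{TGT96}. It is also the sampling question of the bivariate Prony problem. A hyperbolic cross of $O(M\log M)$ lattice points determines every sum of $M$ exponentials \cite{Sauer,DKP}. A linear number suffices if the points may depend on the data \cite{CL18}. Off the lattice, general results on analytic families \cite{Sontag,Amir} show that twice the number of real parameters plus one is enough, which here means $8M+1$ generic sensors.

A related line of work studies $k$-regular maps, which send any $k$ distinct points to independent vectors. Lower bounds are obtained from characteristic classes \cite{CH78}, and upper bounds from the punctual Hilbert scheme \cite{BJJM}. These results do not settle the array problem. The map $z\mapsto(1,z,\dots,z^{k-1})$ is $k$-regular on the plane, so no general bound for complex maps can exceed the trivial count $2M$. The constructions of \cite{BJJM} use general linear projections, which are not point sensors.

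In this work, we first find the minimal number of channels. It equals three per occupied band. The lower bound follows from a symmetry that general $k$-regular maps lack: reversing a wavevector conjugates its steering vector. For the upper bound we adopt the idea of \cite{BJJM} of shrinking to a point. The same symmetry halves the dimension of the set of limits, and the two bounds meet. For real signals the bound is attained with one sensor per channel. For complex signals we attain it with two sensors per channel; with one, we show only that the minimum lies between $3M$ and $4M-1$.

Next, we consider randomly placed sensors at unrestricted aperture, and show that the exact threshold is four sensors per band. For complex signals this is about half of the count given by \cite{Sontag,Amir}. The difficulty is that a complex field may vanish along a curve, where a sensor imposes one real condition instead of two. We control such fields using Ax's theorem \cite{Ax}.

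This paper is organized as follows. Section~\ref{sec:model} describes the signals and the sampling scheme. Section~\ref{sec:min} derives the minimal number of channels and the minimal sampling rate. Section~\ref{sec:any} treats arbitrary apertures and compares the results with earlier guarantees.

\section{Problem Formulation}\label{sec:model}

\subsection{Signal Model}
A transmission is a triple $(f_i,\theta_i,s_i)$. Here $f_i$ is the carrier, $\theta_i\in[-90^\circ,90^\circ)$ is the DOA, and $s_i\neq0$ is a complex finite-energy waveform bandlimited to $[-B/2,B/2]$. Its wavevector is
\begin{equation}
\xi_i=\frac{2\pi f_i}{c}(\cos\theta_i,\sin\theta_i),
\end{equation}
where $c$ is the speed of light. A \emph{scene} is a set of at most $M$ transmissions with $0<|f_i|\le(\fN-B)/2$ and $|f_i-f_l|>B$ for $i\ne l$. The wavevector determines $(f_i,\theta_i)$. Throughout, we assume that the spectrum is sparse, in the sense that $(4M+1)B<\fN$.

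\begin{definition}
The complex model $\MC$ contains all scenes, with signal $\sum_i s_i(t)e^{j2\pi f_it}$. The real model $\MR$ contains the scenes with all $f_i>B/2$, with signal $\re\sum_i s_i(t)e^{j2\pi f_it}$.
\end{definition}

The maximal number of occupied bands is
\begin{equation}
K=M\ \text{ in }\MC,\qquad K=2M\ \text{ in }\MR .
\end{equation}
The Landau rate is $KB$, counted in complex and real samples, respectively. No statistical assumption is made on the waveforms.

\subsection{Sampling Scheme}
We use the front-end of \cite{cascade} at its lowest rate. Every channel multiplies its input by the same real function of period $1/B$, applies an ideal low-pass filter with cut-off $B/2$, and samples at rate $B$. The Fourier coefficients of the mixing function are nonzero over the Nyquist range. The input $s_i(t)e^{j2\pi f_it}$ produces a sequence $w_i[q]$ whose spectrum is a cyclic shift of that of $s_i$, rescaled by these coefficients \cite[Lemma 1]{cascade}. For each carrier, $s_i\mapsto w_i$ is therefore a bijection onto $\ell^2(\Z)$.

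Under the narrowband model of \cite{cascade}, a sensor at $p=(x,y)\in\R^2$ delivers at time $q$ the value of the field
\begin{equation}\label{eq:field}
Q_q(p)=\sum_i w_i[q]\,e^{j\xi_i\cdot p}
\end{equation}
in $\MC$, and the real part of this value in $\MR$.

An \emph{array} $\Lambda=(p_1,\dots,p_N)$ has one sensor per channel. More generally, a \emph{receiver} $L=(L_1,\dots,L_N)$ may combine finitely many sensors with real weights before each front-end:
\begin{equation}\label{eq:rec}
L_nQ=\sum_l b_{nl}\,Q(p_l),\qquad b_{nl}\in\R .
\end{equation}
In both cases the total rate is $NB$. We write $\varepsilon\Lambda$ or $L^\varepsilon$ when all positions are multiplied by $\varepsilon>0$. ``Almost every'' refers to Lebesgue measure.

\begin{definition}
A receiver \emph{identifies} a model if distinct scenes in the model produce distinct samples.
\end{definition}

Let $\mathcal E_k$ be the set of sums $\sum_{i=1}^k a_ie^{j\xi_i\cdot p}$ with $a_i\in\C$ and $\xi_i\in\R^2$. Let $\mathcal R_m$ be the set of real parts of such sums with $m$ terms and nonzero wavevectors.

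\begin{lem}\label{lem:id}
If $L$ annihilates no nonzero member of $\mathcal E_{2M}$ whose wavevectors have length at most $\pi\fN/c$, then $L$ identifies $\MC$. The same holds for $\mathcal R_{2M}$ and $\MR$.
\end{lem}
\begin{IEEEproof}
If two scenes have the same samples, then at each time the difference of their fields is annihilated by $L$, so it is zero. Exponentials with distinct wavevectors are independent, and in $\MR$ no admissible wavevector is the negative of another. Hence the scenes have the same $\xi_i$ and $w_i$, and thus the same $s_i$.
\end{IEEEproof}

\subsection{Ambiguity of the L-Shaped Array}
The four-term sum
\[
(e^{j\alpha_1x}-e^{j\alpha_2x})(e^{j\beta_1y}-e^{j\beta_2y})
\]
vanishes on both axes. An L-shaped array of any size therefore confuses two coherent complex sources at $(\alpha_1,\beta_1),(\alpha_2,\beta_2)$ with two at $(\alpha_1,\beta_2),(\alpha_2,\beta_1)$. This is the pairing problem, which \cite[Theorem 4]{cascade} avoids by assuming uncorrelated transmissions. It also shows that the steering matrix on a product grid has spark at most four, so the spark hypothesis of \cite[Theorem 5]{cascade} fails with four or more sensors per axis. An unconditional guarantee needs another geometry.

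\section{Minimal Number of Channels}\label{sec:min}

\subsection{Necessary Condition}
We begin with a bound that holds for all geometries and apertures. It uses Stiefel--Whitney classes, as in \cite{CH78}, but on configurations of opposite wavevectors.

\begin{lem}\label{lem:top}
Let $L$ have $N<3m$ channels, and fix distinct positive carriers $f_1,\dots,f_m$. There are $\theta_i\in[-90^\circ,90^\circ)$ and $a_i\in\C$, with the $a_i$ not all zero, such that
\begin{equation}\label{eq:amb}
L\Big(\re\sum_{i=1}^m a_ie^{j\xi_i\cdot p}\Big)=0 .
\end{equation}
\end{lem}
\begin{IEEEproof}
Suppose not. Then the $2m$ vectors $L\cos(\xi_i\cdot p)$ and $L\sin(\xi_i\cdot p)$ in $\R^N$ are independent for all admissible angles. Adding $\pi$ to $\theta_i$ preserves the $i$th cosine vector and negates the $i$th sine vector. The vectors are thus independent for all real angles, and their span is a subbundle $E$ of the trivial bundle $\R^N$ over the torus $(\R/\pi\Z)^m$.

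Each cosine vector spans a trivial line bundle. The $i$th sine vector spans the M\"obius bundle of the $i$th circle. The mod $2$ cohomology of the torus is $\Z_2[t_1,\dots,t_m]/(t_1^2,\dots,t_m^2)$, and the total Stiefel--Whitney class of $E$ is $\prod_i(1+t_i)$. That of the orthogonal complement $E^\perp$ is
\[
\prod_i(1+t_i)^{-1}=\prod_i(1+t_i).
\]
Its component of degree $m$ is $t_1\cdots t_m\neq0$. Hence $E^\perp$ has rank $N-2m\ge m$, a contradiction.
\end{IEEEproof}

\begin{thm}\label{thm:low}
In either model, a receiver that identifies the model has $N\ge3K$ channels.
\end{thm}
\begin{IEEEproof}
Assume $N<3K$ and apply Lemma~\ref{lem:top} with $m=K$. Let $\delta[q]$ be the unit impulse. Transmissions with $a_i=0$ are omitted below.

In $\MR$, take $f_i=iB$ for $1\le i\le2M$. Form one scene from the odd indices with $w_i=a_i\delta$, and another from the even indices with $w_i=-a_i\delta$.

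In $\MC$, take $f_i=2iB$ for $1\le i\le M$. Form one scene from $(f_i,\theta_i)$ with $w_i=a_i\delta$, and another from $(-f_i,\theta_i)$ with $w_i=-\bar a_i\delta$.

In both cases the scenes are admissible and distinct. By \eqref{eq:amb}, they have the same samples.
\end{IEEEproof}

The ambiguous scenes have prescribed, well separated carriers, so the bound is not caused by closely spaced sources. Nor is it an artifact of admitting $\theta=-90^\circ$. For an array in $\MC$, adding a small common vector to all wavevectors preserves the ambiguity and avoids this angle. In the other cases, continuity gives arbitrarily close approximations to \eqref{eq:amb} with all $|\theta_i|<90^\circ$.

\subsection{Small Aperture Analysis}
The nonzero members of $\mathcal R_m$ depend on $4m-1$ parameters up to scale, so a parameter count cannot reach $3m$. We now show that only $3m-1$ parameters survive as the aperture shrinks. Shrinking the array is equivalent to letting the wavevectors tend to zero, and spaces of exponentials then converge to spaces of polynomials, as in \cite{dBR,BJJM}.

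Let $\mathcal H_k$ be the set of $k$-dimensional subspaces $W\subset\C[x,y]$ that are closed under $\partial_x$ and $\partial_y$. Their elements have degree less than $k$. We call $W$ \emph{symmetric} if it is invariant under $F(p)\mapsto F(-p)$, and \emph{Hermitian} if it is invariant under $F(p)\mapsto\overline{F(-p)}$, for $p\in\R^2$.

\begin{lem}\label{lem:lim}
Suppose that $L$ is injective on every Hermitian $W\in\mathcal H_k$. Then there is $\kappa>0$ such that, for each bounded $\Omega\subset\R^2$ and some $C_\Omega<\infty$,
\begin{equation}\label{eq:stab}
\sup_{\Omega}|Q|\le C_\Omega\|LQ\|
\end{equation}
for all $Q\in\mathcal E_k$ with wavevectors of length at most $\kappa$. If $k=2m$ and $L$ is injective on every $W\in\mathcal H_k$ that is both Hermitian and symmetric, the same conclusion holds for $Q\in\mathcal R_m$.
\end{lem}
\begin{IEEEproof}
Let $V$ be spanned by $k$ exponentials with distinct wavevectors $\xi_i=(\xi_{i1},\xi_{i2})$. Every $F\in V$ is annihilated by $\prod_i(\partial_x-j\xi_{i1})$ and by $\prod_i(\partial_y-j\xi_{i2})$. Therefore
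\begin{equation}\label{eq:jet}
F(x,y)=\sum_{0\le a,b<k}\partial_x^a\partial_y^bF(0)\,u_a(x)v_b(y),
\end{equation}
where $u_a$ and $v_b$ are the fundamental solutions of these two ordinary differential equations. As the wavevectors tend to zero, $u_a\to x^a/a!$ and $v_b\to y^b/b!$, locally uniformly with all derivatives. Let $JF\in\C^{k^2}$ collect the derivatives in \eqref{eq:jet}. It suffices to prove $\|JQ\|\le C\|LQ\|$ for some $\kappa$ and $C$.

If this fails, there are $Q_l$ with $\|JQ_l\|=1$, $LQ_l\to0$ and wavevectors tending to zero. Adding small wavevectors if needed, place $Q_l$ in a space $V_l$ as above. In the second case, choose the wavevectors of $V_l$ in opposite pairs. Along a subsequence, $JQ_l$ converges, and so do the $k$-dimensional subspaces $JV_l$. By \eqref{eq:jet}, $V_l$ converges to a $k$-dimensional space $W$ of polynomials, and $Q_l$ converges to a nonzero $Q\in W$ with $LQ=0$.

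Each $V_l$ is invariant under differentiation and under $F(p)\mapsto\overline{F(-p)}$, and in the second case under $F(p)\mapsto F(-p)$. These operations commute with the convergence, so $W$ has the same invariances. This contradicts the hypothesis.
\end{IEEEproof}

Sending $W$ to the ideal of constant coefficient operators that annihilate it identifies $\mathcal H_k$ with the punctual Hilbert scheme. This is the projective variety of ideals of colength $k$ supported at the origin of $\C^2$. We use the following classical facts.
\begin{itemize}
\item[(F1)] $\mathcal H_k$ has complex dimension $k-1$ \cite{Bri}. It is closed in the Hilbert scheme $X$ of $k$ points of the projective plane, which is smooth and projective \cite{Fog}.
\item[(F2)] The torus $(\C^*)^2$ has finitely many fixed points on $X$. Those in $\mathcal H_k$ are the monomial ideals, indexed by Young diagrams with $k$ boxes. At such a point, a box with arm $\alpha$ and leg $\beta$ contributes the two tangent weights $(\alpha+1,-\beta)$ and $(-\alpha,\beta+1)$ \cite{ES,Nak}.
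\item[(F3)] Let $\C^*$ act on a smooth projective variety with finitely many fixed points. The set of points tending to a given fixed point as $t\to\infty$ is an affine space, whose dimension is the number of negative tangent weights there \cite{BB}.
\item[(F4)] The number of boxes with even hook length $\alpha+\beta+1$ equals the number of dominoes removed in passing to the $2$-core of the diagram \cite[Sec.~2.7]{JK}. It is therefore at most $k/2$.
\end{itemize}

The next lemma is the source of the factor $3/2$. Its first assertion is a standard consequence of these facts, and we include the derivation.

\begin{lem}\label{lem:half}
The symmetric members of $\mathcal H_k$ form an algebraic set of complex dimension at most $\lfloor k/2\rfloor$. Consequently, the real polynomials of unit coefficient norm that lie in a symmetric member of $\bigcup_{k\le2m}\mathcal H_k$ form a semialgebraic set $\mathcal S_m$ of dimension at most $3m-1$.
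\end{lem}
\begin{IEEEproof}
The symmetric members are the points of $\mathcal H_k$ fixed by the torus element $\iota=(-1,-1)$. The fixed locus $X^\iota$ is smooth and projective, and its tangent spaces are the $\iota$-invariant parts of those of $X$. Let $\C^*$ act through $t\mapsto(t,t^b)$, with $b>k$ so large that its fixed points are those of the torus.

The set $\mathcal H_k\cap X^\iota$ is closed and invariant, so each of its points tends to a monomial ideal as $t\to\infty$. By (F2), the two weights of a box are trivial on $\iota$ exactly when its hook length is even. The second of them restricts to $-\alpha+b(\beta+1)>0$. Thus $X^\iota$ has at most one negative weight for each even hook. By (F3) and (F4), $\mathcal H_k\cap X^\iota$ is covered by finitely many cells of dimension at most $k/2$.

For $k\le2m$, the union of the symmetric spaces $W$ is then a complex algebraic cone of dimension at most $m+2m$. Its real points have real dimension at most $3m$, and normalization removes one dimension.
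\end{IEEEproof}

We also need the usual generic sampling argument \cite{Sontag,Amir}, in the following form.

\begin{lem}\label{lem:gen}
Let $F(t,p)$ be real analytic, with $p\in\R^2$ and $t$ in an analytic manifold of dimension $d<N$. Assume $F(t,\cdot)\not\equiv0$ for every $t$. Then, for almost every $\Lambda\in(\R^2)^N$, no $F(t,\cdot)$ vanishes on $\Lambda$.
\end{lem}
\begin{IEEEproof}
At a zero of $F(t,\cdot)$ of order $\mu$, some derivative of order $\mu-1$ vanishes and has nonzero gradient in $p$. The pairs $(t,\Lambda)$ for which $F(t,\cdot)$ vanishes on $\Lambda$ are therefore covered by countably many manifolds of dimension $d+N<2N$. Their projections to $(\R^2)^N$ have measure zero.
\end{IEEEproof}

\subsection{Signal Recovery}
\subsubsection{Real Signals}
We can now match Theorem~\ref{thm:low} with one sensor per channel.

\begin{thm}\label{thm:real}
For almost every array $\Lambda$ of $N$ sensors there is $\varepsilon_0>0$ with the following property. If:
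\begin{itemize}
\item (c1) $N\ge6M$
\item (c2) $0<\varepsilon\le\varepsilon_0$,
\end{itemize}
then $\varepsilon\Lambda$ identifies $\MR$.
\end{thm}
\begin{IEEEproof}
Let $m$ be any positive integer with $3m\le N$. By Lemma~\ref{lem:half}, $\mathcal S_m$ is a finite union of analytic manifolds of dimension less than $N$. By Lemma~\ref{lem:gen}, for almost every $\Lambda$ no member of $\mathcal S_m$ vanishes on $\Lambda$.

A space $W\in\mathcal H_{2m}$ that is both Hermitian and symmetric is closed under complex conjugation. If a nonzero element of $W$ vanished on $\Lambda$, so would its real and imaginary parts, and one of them would be a nonzero multiple of a member of $\mathcal S_m$. Evaluation on $\Lambda$ is thus injective on $W$. Lemma~\ref{lem:lim} gives \eqref{eq:stab} for the members of $\mathcal R_m$ with wavevectors of length at most $\kappa$.

Sampling $Q$ on $\varepsilon\Lambda$ is the same as sampling $Q(\varepsilon p)$ on $\Lambda$. Take $m=2M$ and $\varepsilon_0=\kappa c/(\pi\fN)$, and apply Lemma~\ref{lem:id}.
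\end{IEEEproof}

The recovery of the field is also stable. By \eqref{eq:stab}, two scenes whose samples differ by $\eta$ in norm at some time have fields that differ by at most $C\eta$ on any fixed bounded region at that time. The constant depends on the array and the region, but not on the scenes.

\subsubsection{Complex Signals}
A complex sample should impose two real conditions. For a single sensor this fails when the limiting polynomial has a real factor. Combining two sensors removes the difficulty, except when the whole polynomial is real, and that case is covered by Lemma~\ref{lem:half}.

\begin{thm}\label{thm:cplx}
Consider receivers of either of the following types:
\begin{itemize}
\item (a) $N\ge3M$ and $L_nQ=Q(p_n)+b_nQ(p_n')$
\item (b) $N\ge4M-1$ and $L_nQ=Q(p_n)$.
\end{itemize}
For almost every choice of the positions and real weights, $L^\varepsilon$ identifies $\MC$ for all sufficiently small $\varepsilon$.
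\end{thm}
\begin{IEEEproof}
Let $k=2M$. By Lemmas~\ref{lem:id} and~\ref{lem:lim}, it suffices to show that almost every $L$ annihilates no nonzero polynomial $Q$ that lies in a Hermitian $W\in\mathcal H_k$.

(a) Each channel has five real parameters. Suppose first that $Q$ is a multiple of a real polynomial, and take it to be real with unit norm. Then $Q(-p)\in W$. The derivatives of all orders of $Q(p)$ and $Q(-p)$ span a symmetric subspace of $W$, so $Q\in\mathcal S_M$. For fixed $Q$, the equation
\begin{equation}\label{eq:pair}
Q(p)+b\,Q(p')=0
\end{equation}
defines a subset of $\R^5$ of dimension at most four. The receivers that annihilate some such $Q$ form a semialgebraic set of dimension at most $3M-1+4N<5N$.

For all other $Q$, the polynomial $\im\big(Q(p)\overline{Q(p')}\big)$ on $\R^4$ is nonzero. A solution of \eqref{eq:pair} with $Q(p')\ne0$ is a zero of this polynomial, and $b$ is determined by $(p,p')$. A solution with $Q(p')=0$ has both $p$ and $p'$ in the zero set of $Q$, whose dimension is at most one. In both cases, the solutions have dimension at most three.

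The substitution $F(p)\mapsto F(jp)$ turns the Hermitian spaces into the real points of $\mathcal H_k$. By (F1), these have real dimension at most $k-1$. Up to complex scale, $Q$ therefore ranges over a semialgebraic set of dimension at most $3(k-1)=6M-3$. The receivers that annihilate some such $Q$ have dimension at most $6M-3+3N<5N$.

(b) By (F1), the polynomials lying in any $W\in\mathcal H_k$ form, up to scale, a variety of complex dimension at most $2k-2$. The tuples $\Lambda\in(\C^2)^N$ on which one of them vanishes lie in an algebraic set of dimension at most $2k-2+N<2N$. Its real points have measure zero.
\end{IEEEproof}

\subsection{Minimal Sampling Rate}
Theorems~\ref{thm:low}--\ref{thm:cplx} combine into our main result.

\begin{thm}\label{thm:main}
In both models, the least number of channels of an identifying receiver \eqref{eq:rec} is $3K$. The corresponding sampling rate is $3KB$, three times the Landau rate. The least number of sensors in an array that identifies $\MR$ is $6M$.
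\end{thm}

Excluding coherent transmissions halves this count, up to an additive constant. Call a scene in $\MR$ \emph{non-coherent} if the sequences $\re w_i$ and $\im w_i$ are linearly independent.

\begin{cor}
The least number of sensors in an array that distinguishes all non-coherent scenes in $\MR$ lies between $3M$ and $3M+3$.
\end{cor}
\begin{IEEEproof}
If $N<3M$, apply Lemma~\ref{lem:top} with $m=M$ and $f_i=2iB$. Choose non-coherent $w_i$, and a real sequence $g$ outside the span of their real and imaginary parts. The sequences $w_i+a_ig$ define another non-coherent scene with the same samples.

For $N=3M+3$, use the array obtained in the proof of Theorem~\ref{thm:real} with $m=M+1$. The sample vectors of a non-coherent scene span the same space as its cosine and sine steering vectors. If two such scenes had the same samples, a wavevector present in only one would give a dependence among at most $M+1$ real waves, which is excluded. Their wavevectors thus agree, and independence determines the $w_i$.
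\end{IEEEproof}

\section{Arrays of Arbitrary Aperture}\label{sec:any}
The arrays above may be small compared with the wavelength. We now ask how many randomly placed sensors guarantee recovery at every aperture.

\subsection{Sufficient Condition}
We first show that a complex field can vanish on a curved arc only if its wavevectors satisfy many integer relations. We use Ax's theorem \cite{Ax}: if $g_1,\dots,g_r\in t\,\C[[t]]$ are linearly independent over $\mathbb Q$, then the field generated over $\C$ by the $g_l$ and $e^{g_l}$ has transcendence degree at least $r+1$.

\begin{lem}\label{lem:ax}
Let $Q$ have exactly $k$ terms, with $\xi_1=0$, and let $r$ be the rank of the group $\Gamma$ generated by its wavevectors. If $Q$ vanishes on a real analytic arc not contained in a line, then $k\ge2r$.
\end{lem}
\begin{IEEEproof}
The exponential sums with wavevectors in $\Gamma$ form a ring of Laurent polynomials in $r$ variables. Let $\gamma_1,\dots,\gamma_r$ be a basis of $\Gamma$, parametrize the arc by $p(t)$, and set $g_l=j\gamma_l\cdot(p(t)-p(0))$. A rational relation among the $g_l$ would put the arc in a line. Since the $g_l$ generate a field of transcendence degree at most two, Ax's theorem shows that the $e^{g_l}$ generate one of degree at least $r-1$.

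The prime ideal of sums vanishing on the arc thus has height at most one. It contains $Q$, so it is generated by a single irreducible sum $R$. The ideal is closed under complex conjugation, which negates wavevectors. Hence $\bar R$ is a monomial multiple of $R$, and the Newton polytope of $R$ in $\Gamma\otimes\R$ is centrally symmetric. Let $r_0\ge1$ be its dimension. It has at least $2r_0$ vertices. Newton polytopes add under multiplication, and a Minkowski sum has at least as many vertices as each summand. Every nonzero multiple of $R$ therefore has at least $2r_0$ terms.

Let $\Gamma_0$ be the subgroup generated by the differences of the wavevectors of $R$. It has rank $r_0$, and the part of $Q$ in each coset of $\Gamma_0$ is a multiple of $R$. The wavevectors of $Q$ affinely span $\Gamma\otimes\R$, so they meet at least $r-r_0+1$ cosets. Thus $k\ge2r_0(r-r_0+1)\ge2r$.
\end{IEEEproof}

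\begin{prop}\label{prop:suf}
If $N\ge2k$, then for almost every $\Lambda$ no nonzero member of $\mathcal E_k$ vanishes on $\Lambda$.
\end{prop}
\begin{IEEEproof}
Suppose otherwise. Decreasing $k$ if necessary, there is a set of arrays of positive measure on each of which some sum with exactly $k$ terms vanishes. Normalize the sums by $\xi_1=0$ and $a_1=1$.

\emph{Step 1: an analytic family.} The triples $(\Lambda,\xi,a)$ form an analytic set, which is a countable union of analytic manifolds. By Sard's theorem, one of them projects submersively to the space of arrays at some point. On a connected open set $\mathcal O$ we thus obtain analytic functions $\xi_i(\Lambda)$ and $a_i(\Lambda)$ whose sum $Q_\Lambda$ vanishes on $\Lambda$.

Shrink $\mathcal O$ so that $\Lambda\mapsto(\xi,a)$ has constant real rank $d$, and the order $\mu_n$ of $Q_\Lambda$ at $p_n$ is constant. Choose a base point such that every integer relation among the $\xi_i$, and every parallelism between two of their differences, that holds there holds throughout $\mathcal O$. This excludes only countably many proper analytic subsets. Write $Q$ for the sum at the base point.

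Choose a derivative $D_n$ of order $\mu_n-1$ with $\nabla D_nQ(p_n)\neq0$. Differentiating the identity $D_nQ_\Lambda(p_n)=0$ along any variation $(\dot p_n)$ gives
\begin{equation}\label{eq:var}
D_n(F_{\dot a}+G_{\dot\xi})(p_n)=-\nabla D_nQ(p_n)\cdot\dot p_n ,
\end{equation}
where
\[
F_{\dot a}=\sum_i\dot a_ie^{j\xi_i\cdot p},\qquad
G_{\dot\xi}=j\sum_i a_i(\dot\xi_i\cdot p)\,e^{j\xi_i\cdot p}.
\]

\emph{Step 2: counting conditions.} Call sensor $n$ \emph{sliding} if $\dot p_n\ne0$ for some variation with $\dot a=0$ and $\dot\xi=0$. Let $\nu$ be the number of sliding sensors. For each of them, the right side of \eqref{eq:var} is a real linear function of $\dot p_n$ of rank one. Its kernel is a line, and its image is a real line $\ell_n\subset\C$. It follows that
\begin{equation}\label{eq:c1}
2N-d\le\nu .
\end{equation}
By the constant rank theorem, a sliding sensor can be moved within a fiber of $\Lambda\mapsto(\xi,a)$. It therefore lies on an analytic arc $Z_n$ along which $Q$ vanishes to order $\mu_n$.

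Let $h$ be the real dimension of the space of variations $\dot\xi$ that occur. With $n$ ranging over the sliding sensors, let $h'\le h$ be the real rank of $\dot\xi\mapsto(D_nG_{\dot\xi}(p_n))_n$ on this space. Let $\rho$ be the complex rank of $A:\dot a\mapsto(D_nF_{\dot a}(p_n))_n$ on $\C^{k-1}$.

By \eqref{eq:var}, the images of these two maps together contain $\bigoplus_n\ell_n$ in their sum. This space spans $\C^\nu$ over $\C$, so $\nu\le\rho+h'$. If $\dot\xi=0$, then $A\dot a\in\bigoplus_n\ell_n$. This space contains no complex line, so it meets the image of $A$ in real dimension at most $\rho$. Hence $d\le h+2(k-1-\rho)+\rho$. With \eqref{eq:c1}, we obtain
\begin{equation}\label{eq:c2}
2N\le2(k-1)+h+h'.
\end{equation}

\emph{Step 3: proof that $h+h'\le2k$.} If no sensor slides, then $h'=0$ and $h\le2k-2$.

Suppose some $Z_n$ is not straight. Integer relations persist on $\mathcal O$, so $\dot\xi$ extends to a homomorphism $\Gamma\to\R^2$. Lemma~\ref{lem:ax} gives $h'\le h\le2r\le k$.

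Otherwise all $Z_n$ are straight. Given the direction $e$ of one of them, write $Q=\sum_{l=1}^{g}Q_l$, grouping terms with the same value of $\xi_i\cdot e$. Distinct groups oscillate at distinct frequencies along $e$. Hence each $Q_l$ vanishes to order at least $\mu_n$ along every $Z_n$ parallel to $e$. In particular, each group has at least two terms, and $g\le k/2$. Parallelisms persist on $\mathcal O$, so the groups continue to lie on $g$ parallel lines, one of which passes through $\xi_1=0$.

If the arcs have two different directions, with $g_1$ and $g_2$ groups, then the wavevectors are determined by two angles and $(g_1-1)+(g_2-1)$ offsets. Thus $h'\le h\le g_1+g_2\le k$.

If all arcs are parallel, the wavevectors are determined by one angle, $g-1$ offsets and $k-1$ positions along the lines. Thus $h\le k+g-1$. The differences within groups are determined by the angle and $k-g$ lengths. When these are stationary, $\dot\xi_i$ takes a single value $\eta_l$ on group $l$, and $G_{\dot\xi}=j\sum_l(\eta_l\cdot p)Q_l$ vanishes to order at least $\mu_n$ at each sliding sensor. Therefore $h'\le k-g+1$.

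In every case $h+h'\le2k$. Then \eqref{eq:c2} gives $N\le2k-1$, a contradiction.
\end{IEEEproof}

\subsection{Necessary Condition}
With fewer sensors, ambiguities appear near any prescribed wavevectors as the array grows.

\begin{prop}\label{prop:nec}
Let $N<4m$ and fix $\xi_1^0,\dots,\xi_m^0\in\R^2$. For almost every $\Lambda$ and all sufficiently large $\varepsilon$, there are $a_i\ne0$ and $\xi_i=\xi_i^0+O(1/\varepsilon)$ such that $\re\sum_ia_ie^{j\xi_i\cdot p}$ vanishes on $\varepsilon\Lambda$.
\end{prop}
\begin{IEEEproof}
For $p\in\R^2$ and phases with $\sum_i\cos\Phi_i=0$, consider the vector
\begin{equation}\label{eq:row}
(\cos\Phi_i,\ \sin\Phi_i,\ p\sin\Phi_i)_{i=1}^m\in\R^{4m}.
\end{equation}
These vectors span a hyperplane. Indeed, taking $\Phi_i=\pm\pi/2$ with arbitrary signs shows that a linear relation among the coordinates involves only the cosines, and their only relation is the one imposed. Choose $N\le4m-1$ independent vectors \eqref{eq:row}, with phases $\Phi_{ni}$ and points $p_n$. With the phases fixed, independence holds for almost every $\Lambda$, since the minors are polynomials in $\Lambda$. Fix such a $\Lambda$ whose points satisfy no nontrivial integer linear relation.

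The $N$ equations
\begin{equation}\label{eq:ift}
\sum_i b_i\cos(\Phi_{ni}+\varphi_i+\eta_i\cdot p_n)=0
\end{equation}
hold at $b_i=1$, $\varphi_i=0$, $\eta_i=0$. Up to signs of columns, their Jacobian there has the rows \eqref{eq:row}, so it has rank $N$. By the implicit function theorem, there is $\tau>0$ such that \eqref{eq:ift} retains a solution with $b_i>0$ and $|\eta_i|\le1$ when each phase is changed by at most $\tau$.

By Kronecker's theorem, the homomorphism $\zeta\mapsto(\zeta\cdot p_n)_n$ has dense image in $(\R/2\pi\Z)^N$. By compactness, the image of some disc is $\tau$-dense, and hence so is the image of every translate of that disc. We may thus choose $\zeta_i=\varepsilon\xi_i^0+O(1)$ with $\zeta_i\cdot p_n$ within $\tau$ of $\Phi_{ni}$ modulo $2\pi$, for all $n$. Solve \eqref{eq:ift} with these phases, and set $\xi_i=(\zeta_i+\eta_i)/\varepsilon$ and $a_i=b_ie^{j\varphi_i}$.
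\end{IEEEproof}

Theorem~\ref{thm:any} summarizes the two conditions.

\begin{thm}\label{thm:any}
In either model, almost every array $\Lambda$ of $N$ sensors satisfies the following:
\begin{itemize}
\item (a) If $N\ge4K$, then $\varepsilon\Lambda$ identifies the model for every $\varepsilon>0$.
\item (b) If $N<4K$, then $\varepsilon\Lambda$ fails to identify it for all sufficiently large $\varepsilon$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
(a) In $\MC$, use Proposition~\ref{prop:suf} with $k=2M$. In $\MR$, use Lemma~\ref{lem:gen} for the nonzero members of $\mathcal R_{2M}$ with unit amplitude vector, which depend on $8M-1$ parameters. Neither statement restricts the wavevectors, so Lemma~\ref{lem:id} applies at every scale.

(b) Apply Proposition~\ref{prop:nec} with $m=K$, where $\xi_i^0$ has DOA zero and the carrier used in the proof of Theorem~\ref{thm:low}. For large $\varepsilon$, the two scenes constructed in that proof remain admissible.
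\end{IEEEproof}

\subsection{Comparison with Earlier Guarantees}
Table~\ref{tab} lists the counts that hold without assumptions on the waveforms or electronic angles. For real signals there are three regimes. Below $6M$ sensors, every array fails. From $6M$ to $8M-1$, almost every geometry succeeds at small apertures and fails at large ones. From $8M$ on, almost every geometry succeeds at all apertures.

\begin{table}[t]
\centering
\caption{Channels needed to identify every scene}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
 & $\MC$ & $\MR$\\ \hline\hline
Twice the Landau rate, necessary \cite{ME09} & $2M$ & $4M$\\ \hline
Generic arrays, sufficient \cite{Sontag,Amir} & $8M+1$ & $8M+1$\\ \hline\hline
Minimum over receivers \eqref{eq:rec} & $3M$ & $6M$\\ \hline
Minimum over arrays & $3M$ to $4M-1$ & $6M$\\ \hline
Generic arrays at all apertures, exact & $4M$ & $8M$\\ \hline
\end{tabular}
\end{table}

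For $M\ge2$, Theorem~\ref{thm:low} shows that no rearrangement of the $2M+1$ sensors of CaSCADE can make its guarantee unconditional. By Theorem~\ref{thm:any}, $4M$ randomly placed sensors give such a guarantee.

The complex results also cover azimuth and elevation estimation at a single known carrier, with sources on one side of a planar array. The projections of the wavevectors onto the array plane fill a disc, and the field is again \eqref{eq:field}. The same proofs show that every planar array needs $3M$ sensors to localize all sets of $M$ sources, and that $4M$ is the exact threshold for generic arrays at unrestricted aperture.

\section{Conclusion}
We determined the cost of unknown DOAs in the CaSCADE architecture. Recovering every scene takes three channels per occupied band, against two for a known DOA. Randomly placed sensors at unrestricted aperture need four per band.

These are identifiability results within the narrowband model. We have not quantified the aperture $\varepsilon_0$ or the stability constant, and we give no efficient reconstruction algorithm. The lower bound concerns identical front-ends with real combining, and does not cover complex weights or channel-dependent mixers and delays. Finally, for complex signals with one sensor per channel, we conjecture that the lower bound $3M$ is attained, but have proved only that $4M-1$ sensors suffice.

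\end{document}
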